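# On the Convergence of the Coleman-Conn Method under Reformulation of the Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Coleman-Conn method with exact reduced Hessians is known to have R-order at least $\frac12(1+\sqrt5)$. We ask when this can be improved by describing the same feasible set with different equations. For smooth, regular equality constraints, we show that there are locally equations giving the error estimate of Newton's method, at every nondegenerate minimizer of every smooth objective, if and only if the reduced Hessians of the constraints commute at every feasible point. We also determine, for any given equations, exactly when the worst-case order is $\frac12(1+\sqrt5)$. For two constraints whose reduced Hessians do not commute, no choice of equations improves this worst case. Finally we show that, locally, redundant variables can always raise the order to at least 1.839.

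## 1. Introduction

A feasible set can be described by many systems of equations, and a method with infeasible iterates behaves differently on each of them. We study how far this choice affects the convergence rate of one such method. The problem is

$$\underset{x\in \mathbb R^n}{\text{minimize}}\ f(x)\qquad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $c$ has $t$ components and $1\le t<n$. Let $A(x)$ be the matrix with columns $\nabla c^i(x)$, and put

$$N=(A^TA)^{-1},\qquad R=AN,\qquad P=I-RA^T=ZZ^T,$$

where $Z$ has orthonormal columns. With $L=f+\lambda^Tc$, the local method of Coleman and Conn [1982] is the following.

**Algorithm 1.** Given $x_k$, let

$$\lambda_k=-R(x_k)^T\nabla f(x_k),$$
$$h_k=-Z_k\,[Z_k^T\nabla^2L(x_k,\lambda_k)Z_k]^{-1}Z_k^T\nabla f(x_k),$$
$$y_k=x_k+h_k,\qquad x_{k+1}=y_k-R(x_k)\,c(y_k).$$

Coleman and Conn proved two-step superlinear convergence. Examples of Byrd [1985] and Yuan [1985] show that the iterates $x_k$ of such methods need not be one-step superlinear. Byrd [1984] proved that the points $y_k$ are one-step superlinear, and that both sequences have R-order at least

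$$\phi=\tfrac12(1+\sqrt5).$$

He attributed the gap between $\phi$ and 2 to the use of $R(x_k)$ in place of $R(y_k)$. His theorem is the closest earlier result to ours.

The known ways of obtaining quadratic convergence change the algorithm. One may evaluate the constraint gradients again at $y_k$, as Byrd observed. One may keep the iterates feasible, which leads to Newton's method on a manifold [Edelman, Arias, and Smith 1998]. More recently, Goyens and Feppon [2026] obtain quadratic convergence by redesigning the normal step, and Xiong, Gao, and Absil [2026] obtain it for orthogonality constraints by modifying the tangential Newton equation.

Here we keep the algorithm and change the equations. The solution $x_*$ is not known in advance, so the new equations should serve for every objective and every nondegenerate solution. We ask for the estimate satisfied by Newton's method: for some $\kappa$ and all $x_0$ near $x_*$,

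$$\|y_k-x_*\|\le(\kappa\|x_0-x_*\|)^{2^k},\qquad k=0,1,2,\dots \tag{1.2}$$

This gives both sequences R-order at least 2.

We will show in Section 3 that, for smooth regular constraints, such equations exist locally if and only if the matrices $Z^T\nabla^2c^iZ$ commute at each feasible point. By the classical Ricci equation [do Carmo 1992, Chapter 6], this says that the feasible set has flat normal bundle. In Section 4 we characterize the equations for which Byrd's bound is attained, and give conditions under which it is attained however the equations are chosen. Section 5 concerns the effect of adding variables.

## 2. Analysis of a Single Step

We work under the following hypotheses.

**Assumptions**

1. The function $c$ is $C^\infty$ on an open set, $A(x)$ has full rank there, and the feasible set $\mathcal M$ is nonempty.
2. The function $f$ is $C^\infty$ near a Kuhn-Tucker point $x_*\in\mathcal M$, and $\nabla^2L(x_*,\lambda_*)$ is positive definite on the null space of $A(x_*)^T$.

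A function $c$ satisfying Assumption 1 is a *description* of $\mathcal M$. A pair $(f,x_*)$ satisfying Assumption 2 is *admissible*, a property that does not depend on the description. We write $T_p$ for the tangent space at $p\in\mathcal M$, and $\pi(x)$ for the feasible point nearest to $x$, which is smooth near $\mathcal M$. The letter $\kappa$ denotes a constant whose value may change.

At $p\in\mathcal M$, for $\eta,\zeta\in T_p$ and $\mu,w,w'\in\mathbb R^t$, define

$$\sigma(\eta,\zeta)=c''[\eta,\zeta],\qquad \Gamma(\eta)w=c''[\eta,Rw],\qquad \beta(w,w')=c''[Rw,Rw'],$$
$$D(\eta,\zeta)w=c'''[\eta,\zeta,Rw],\qquad H_i=P\,\nabla^2c^i\,P,\qquad H(\mu)=\textstyle\sum_i\mu_iH_i,$$
$$S(\eta)=[H_1\eta,\dots,H_t\eta],\qquad Q(\eta,\zeta)=S(\eta)^TS(\zeta)N,$$
$$\Omega(\eta,\zeta)=Q(\zeta,\eta)-Q(\eta,\zeta).$$

A subscript will indicate the point when necessary. Note that $S(\eta)^T\xi=\sigma(\eta,P\xi)$, and that

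$$\mu^T\Omega(\eta,\zeta)w=\zeta^T\,[H(\mu),H(Nw)]\,\eta, \tag{2.1}$$

where the bracket is the commutator. Thus $\Omega$ vanishes exactly when the $H_i$ commute. Each $\Omega(\eta,\zeta)$ is a skew-symmetric matrix times $N$, so it is similar to a skew-symmetric matrix. In particular, *if it is nilpotent it is zero*.

Two descriptions are locally related by $\tilde c=Gc$ with $G(x)$ nonsingular, and then $\tilde H(\mu)=H(G^T\mu)$. Our conditions on commutators will therefore be properties of $\mathcal M$. The $t\times t$ matrices $\Gamma(\eta)$, on the other hand, depend on the description. Let $K$ be their common null space and $V$ the sum of their ranges. Let $\Gamma'(\eta;\zeta)$ be the derivative of $p\mapsto\Gamma_p(P(p)\zeta)$ along $\eta$.

**Lemma 2.1.** At each feasible point,

$$\Gamma'(\eta;\zeta)=D(\eta,\zeta)+Q(\zeta,\eta)-\Gamma(\zeta)\Gamma(\eta)-\beta(\sigma(\eta,\zeta),\cdot), \tag{2.2}$$

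$$\Omega(\eta,\zeta)=\Gamma'(\eta;\zeta)-\Gamma'(\zeta;\eta)-[\Gamma(\eta),\Gamma(\zeta)]. \tag{2.3}$$

On the open dense subset of $\mathcal M$ where $\dim K$ is locally constant,

$$\Gamma'(\eta;\zeta)K\subset V,\qquad \Omega(\eta,\zeta)K\subset V. \tag{2.4}$$

**Proof.** Differentiating $R=AN$, $A^TR=I$ and $P=I-RA^T$ gives

$$R'[\eta]=S(\eta)N-R\,\Gamma(\eta),\qquad P'[\eta]\zeta=-R\,\sigma(\eta,\zeta). \tag{2.5}$$

The product rule now gives (2.2), and (2.3) follows because $D$ and $\sigma$ are symmetric. Where $\dim K$ is locally constant, a vector $w\in K$ extends to a smooth field $w(p)\in K_p$. Differentiating $\Gamma_p(P(p)\zeta)w(p)=0$ shows that $\Gamma'(\eta;\zeta)w\in V$. With (2.3) this proves (2.4). ■

Next we consider steps that need not come from an objective. A *step* is a pair $(x,h)$ with $A(x)^Th=0$. With it we associate

$$w=c(x+h),\qquad x_+=x+h-R(x)w,\qquad p=\pi(x_+),\qquad \eta=P(p)h.$$

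By Taylor's theorem,

$$w=c(x)+\tfrac12c''(x)[h,h]+O(\|h\|^3). \tag{2.6}$$

**Lemma 2.2.** For $x$ near a feasible point and $h$ small, $(p,\eta,w)$ are smooth coordinates on the set of steps. In these coordinates $c(x_+)=\Phi_p(\eta,w)$, where

$$\Phi_p(\eta,w)=-\Gamma(\eta)w+\tfrac12\beta(w,w)+E(\eta)w+O(\|\eta\|^3\|w\|+\|\eta\|\|w\|^2+\|w\|^3) \tag{2.7}$$

locally uniformly in $p$, and

$$E(\eta)=\tfrac12D(\eta,\eta)+Q(\eta,\eta)-\Gamma(\eta)^2-\beta(\sigma(\eta,\eta),\cdot). \tag{2.8}$$

**Proof.** At a feasible $x$ with $h=0$, the derivative of $(p,\eta,w)$ is $(P\,dx+dh,\ dh,\ A^Tdx)$, which is nonsingular. With $y=x+h$ we have

$$c(x_+)=(A(x)-A(y))^TR(x)w+\tfrac12c''(y)[R(x)w,R(x)w]+O(\|w\|^3).$$

The matrix in the first term vanishes when $\eta=0$, since then $h=0$. It therefore differs from its value at $w=0$ by $O(\|\eta\|\|w\|)$.

When $w=0$ we have $y=p$ and $x=p-h$. The equation $A(p-h)^Th=0$ gives $h=\eta+R\sigma(\eta,\eta)+O(\|\eta\|^3)$, and the matrix is

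$$-c''[h,(R-R'[\eta])\,\cdot\,]+\tfrac12D(\eta,\eta)+O(\|\eta\|^3).$$

By (2.5) this equals $-\Gamma(\eta)+E(\eta)+O(\|\eta\|^3)$. ■

When discussing a run of Algorithm 1 we translate so that $x_*=0$, and evaluate unlabelled quantities there. We put $w_k=c(y_k)$, $e_k=\|y_k\|$ and $e_{-1}=\|x_0\|$.

**Lemma 2.3.** Let $(f,0)$ be admissible, let $W=\nabla^2L(0,\lambda_*)$, and let $C=-Z(Z^TWZ)^{-1}Z^TWR$. If $x_0$ is small enough, the iterates converge to 0. Moreover $x_k$, $h_k$ and $e_k$ are $O(e_{k-1})$, $w_k=O(e_k)$, and

$$h_k=-Px_k+Cc(x_k)+O(\|x_k\|^2),\qquad x_{k+1}=Cc(x_k)+O(\|x_k\|^2), \tag{2.9}$$

$$c(x_{k+1})=-\Gamma(Ph_k)w_k+O(\|w_k\|(\|w_k\|+\|x_k\|^2)), \tag{2.10}$$

$$w_{k+1}=-\Gamma(Ph_k)w_k+O(e_k(e_k+e_{k-1}^2)),\qquad e_{k+1}=O(\|w_{k+1}\|+e_k^2). \tag{2.11}$$

**Proof.** The step does not depend on the choice of $Z(x)$, so we take it smooth. Then $Z(x)^T\nabla f(x)=Z^TWx+O(\|x\|^2)$ and $x=Px+Rc(x)+O(\|x\|^2)$. With (2.6) these give (2.9), and also $y_k=(R+C)w_k+O(\|x_k\|^2)$. By their definitions, $w_k$ and $x_{k+1}$ are $O(e_k)$.

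Equation (2.10) is (2.7) with $p=O(\|x_k\|)$, and (2.11) follows using (2.6). All of this holds while the iterates remain small. It implies Byrd's inequality $e_{k+1}=O(e_ke_{k-1})$, so by induction they do remain small and converge. ■

Every linear map $C:\mathbb R^t\to T_0$ arises in this way, from the strictly convex quadratic

$$f_C(x)=\tfrac12\|Px-CA^Tx\|^2+\tfrac12\|A^Tx\|^2. \tag{2.12}$$

## 3. Descriptions That Give the Newton Estimate

Equation (2.11) suggests looking for a description with $\Gamma=0$, and we will find one when the $H_i$ commute. The converse is harder, because the effect of a nonzero $\Gamma$ might cancel over several iterations. We first show that the objective can be used to steer three successive horizontal steps.

**Lemma 3.1.** Let $0\in\mathcal M$, $w\in\mathbb R^t$ and $\eta_0,\eta_1,\eta_2\in T_0$, with $w\ne0$ and $\eta_1\ne0$. There are a vector $\xi$ and an admissible pair $(f,0)$, with $f$ a polynomial of degree at most three, such that the run from $x_0=\epsilon\xi$ satisfies

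$$(h_0,w_0,h_1)=\epsilon(\eta_0,w,\eta_1)+O(\epsilon^2),\qquad h_2=\epsilon^2\eta_2+O(\epsilon^3).$$

**Proof.** Choose $C$ with $Cw=-\eta_1$, and let $\xi=Rw-\eta_0-\eta_1$. Take $f(x)=f_C(x)+f_3(Px)$, where $f_3$ is a cubic form on $T_0$. For any $f_3$, (2.9) gives the first assertion and $x_1=-\epsilon\eta_1+O(\epsilon^2)$.

The term $f_3$ changes both the horizontal step and the iteration map by $\Delta(x)+O(\|x\|^3)$, where

$$\Delta(x)=-\nabla f_3(Px)+\nabla^2f_3(Px)(Px-CA^Tx)\in T_0 .$$

For $x\in T_0$, Euler's identity gives $\Delta(x)=\nabla f_3(x)$. The derivative of the iteration map at 0 is $CA^T$, which annihilates $T_0$. Hence $x_2=O(\epsilon^2)$, and $f_3$ changes $x_2$ by $\epsilon^2\nabla f_3(\eta_1)+O(\epsilon^3)$. It therefore changes the leading coefficient of $h_2$, which lies in $T_0$, by $-\nabla f_3(\eta_1)$. Since $\eta_1\neq0$, this can be any vector of $T_0$. ■

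In the next three lemmas we suppose that the description has the following property, which is a consequence of (1.2):

$$e_2=O(e_{-1}^4),\quad e_3=O(e_{-1}^8)\quad\text{for every admissible pair with $f$ a polynomial of degree}\le3. \tag{3.1}$$

The constants may depend on the pair. An identity written without arguments is meant to hold for all choices of them.

**Lemma 3.2.** If (3.1) holds, then at every feasible point

$$\Gamma\Gamma=0,\qquad\Gamma\beta=0,\qquad\Gamma(\eta)\sigma(\eta,\eta)=0. \tag{3.2}$$

**Proof.** For the run in Lemma 3.1, equations (2.6), (2.7) and (2.11) give

$$w_2=-\epsilon^3\,\Gamma(\eta_1)\left[-\Gamma(\eta_0)w+\tfrac12\beta(w,w)+\tfrac12\sigma(\eta_1,\eta_1)\right]+O(\epsilon^4).$$

By (3.1) the coefficient of $\epsilon^3$ is the zero polynomial in $(\eta_0,w,\eta_1)$. Its three terms have different degrees in $w$, so each is zero. ■

**Lemma 3.3.** If (3.1) holds, then at every feasible point

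$$\Gamma E\,\Gamma=0,\qquad\Gamma E\beta=0,\qquad\Gamma EE=0,\qquad\Gamma(\zeta)E(\eta)\sigma(\eta,\eta)=0. \tag{3.3}$$

**Proof.** For $x$ near $\mathcal M$ define the $t\times n$ matrix $\Theta(x)$ by

$$\Theta(x)\xi=\Gamma_q(P(q)\xi)\,c(x),\qquad q=\pi(x).$$

Consider two arbitrary consecutive steps $x_0\to x_1\to x_2$. They are parametrized by the coordinates $(p,\eta_0,w)$ of the first step together with $\eta_1=P(p)h_1$. Write $\Theta(x_2)=\Psi_p(\eta_0,w,\eta_1)$. This function is smooth in all its variables, including $p$.

We claim that no $\Psi_p$ has a nonzero Taylor term of degree at most five at the origin. Suppose otherwise. Let $d\le5$ be the least degree that occurs for any $p$, and let $\Psi^{(d)}\ne0$ be the part of degree $d$ at a point $x_*=0$. Since $\Theta(x_2)=\Theta(x_2)P(\pi(x_2))$, we have $\Psi^{(d)}=\Psi^{(d)}P$. We can therefore choose data for Lemma 3.1 such that

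$$v=\Psi^{(d)}(\eta_0,w,\eta_1)\eta_2\ne0.$$

In the resulting run $p=O(\epsilon)$. By the minimality of $d$,

$$\Theta(x_2)h_2=\epsilon^{d+2}v+O(\epsilon^{d+3}). \tag{3.4}$$

In the same run $x_2$, $h_2$ and $e_1$ are $O(\epsilon^2)$, while $w_2$ and $e_2$ are $O(\epsilon^4)$. Put $q=\pi(x_2)$ and $\zeta=P(q)h_2$. Then $\Gamma_q(\zeta)=\Gamma(Ph_2)+O(\epsilon^4)$, so (2.11) and (2.6) give

$$w_3=-\Gamma_q(\zeta)w_2+O(\epsilon^8),\qquad w_2=c(x_2)+\tfrac12\sigma_q(\zeta,\zeta)+O(\epsilon^6).$$

By (3.2) at $q$, it follows that $w_3=-\Theta(x_2)h_2+O(\epsilon^8)$. But $w_3=O(\epsilon^8)$ by (3.1). This contradicts (3.4) and proves the claim.

Now fix $p$. The second step is determined by $b=c(x_1)$ and $\eta_1$, so

$$\Psi_p(\eta_0,w,\eta_1)=\psi(\Phi_p(\eta_0,w),\eta_1)$$

for a smooth function $\psi(b,\eta_1)$. Apply (2.6) and (2.7) to the second step. By (3.2) at $\pi(x_2)$, the first two terms of (2.7) contribute nothing to $\Theta(x_2)$. Hence

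$$\psi(\delta^2b,\delta\eta_1)\,\xi=\delta^4\,\Gamma(P\xi)E(\eta_1)\left[b+\tfrac12\sigma(\eta_1,\eta_1)\right]+O(\delta^5).$$

Give $b$ weight two and $\eta_1$ weight one. The last formula lists the Taylor terms of $\psi$ of weight at most four, and every term of weight five is odd in $\eta_1$. Also $\Phi_p$ begins with terms of degree two and does not involve $\eta_1$. Thus the terms of $\Psi_p\,\xi$ that have degree at most five and are even in $\eta_1$ are

$$\Gamma(P\xi)E(\eta_1)\left[\Phi^{[3]}(\eta_0,w)+\tfrac12\sigma(\eta_1,\eta_1)\right],$$

where $\Phi^{[3]}$ is the cubic Taylor polynomial of $\Phi_p$. By the claim this expression is zero. Its parts of degrees $(1,1)$, $(0,2)$, $(2,1)$ and $(0,0)$ in $(\eta_0,w)$ give the four identities. ■

These identities force the curvature to vanish.

**Lemma 3.4.** If (3.1) holds, then $\Omega=0$ on $\mathcal M$.

**Proof.** By continuity it suffices to consider a point where (2.4) holds. Let

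$$K_1=\{w\in K:\ E(\eta)w\in K\text{ for all }\eta\}.$$

By (3.2) and (3.3), $K_1$ contains $V$ and all values of $\beta$. Since $\Gamma EE=0$, any vector $E(\eta)w$ that lies in $K$ lies in $K_1$. Therefore $E(\eta)K_1\subset K_1$ and $E(\eta)\sigma(\eta,\eta)\in K_1$.

Fix $\eta$, and write $Q=Q(\eta,\eta)$ and $\sigma=\sigma(\eta,\eta)$. By (2.2), (2.8) and (3.2),

$$Q=2E(\eta)-\Gamma'(\eta;\eta)+\beta(\sigma,\cdot).$$

The matrix $\Gamma'(\eta;\eta)$ maps $K_1$ into $V$ by (2.4). It also maps $\sigma$ into $V$, as we see by differentiating the last identity of (3.2). Hence $QK_1\subset K_1$ and $Q\sigma\in K_1$.

Now $Q=S(\eta)^TS(\eta)N$ is similar to a symmetric matrix, so it is invertible on its range. That range contains $\sigma=S(\eta)^T\eta$. Thus $\sigma$ is a linear combination of $Q\sigma,Q^2\sigma,\dots$, and so $\sigma\in K_1$. By polarization all the vectors $\sigma(\eta,\zeta)$ lie in $K_1$. So then do the ranges of all $Q(\eta,\zeta)$ and $\Omega(\eta,\zeta)$.

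It follows from (2.8) and (2.2) that $E(\eta)-\frac12D(\eta,\eta)$ and $\Gamma'(\eta;\zeta)-D(\eta,\zeta)$ have ranges in $K_1$. The first fact turns $\Gamma EE=0$, after polarization, into $\Gamma DD=0$. The second fact and the derivative of $\Gamma\Gamma=0$ give

$$\Gamma'(\eta;\zeta)\Gamma(\xi)=-\Gamma(\zeta)\Gamma'(\eta;\xi)=-\Gamma(\zeta)D(\eta,\xi),\qquad \xi\in T_p .$$

Let $\Omega=\Omega(\eta,\zeta)$, which by (2.3) equals $\Gamma'(\eta;\zeta)-\Gamma'(\zeta;\eta)$. Then $\Omega\,\Gamma(\xi)$ is a linear combination of products $\Gamma D$, and $\Omega^2\Gamma(\xi)$ is a linear combination of products $\Gamma DD$. We have now shown that

$$\Omega\,\mathbb R^t\subset K,\qquad\Omega K\subset V,\qquad\Omega^2V=0.$$

So $\Omega^4=0$, and therefore $\Omega=0$. ■

**Theorem 3.5.** Under Assumption 1 the following are equivalent.

(a) The matrices $Z^T\nabla^2c^iZ$, $i=1,\dots,t$, commute at every point of $\mathcal M$.

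(b) Every point of $\mathcal M$ has a neighborhood in $\mathcal M$ with a description for which Algorithm 1 satisfies (1.2) for every admissible pair.

(c) Every point of $\mathcal M$ has a neighborhood in $\mathcal M$ with a description satisfying (3.1).

If (a) holds and $\mathcal M$ is simply connected, a single description of all of $\mathcal M$ serves in (b).

**Proof.** Clearly (b) implies (c), and (c) implies (a) by Lemma 3.4 and (2.1).

Assume (a), and restrict attention to a simply connected open subset of $\mathcal M$. Consider the linear system

$$G'[\eta]=-G\,\Gamma(\eta),\qquad\eta\in T_p,$$

for a $t\times t$ matrix function $G$. Its Frobenius integrability condition is the vanishing of the right side of (2.3). So there is a solution equal to $I$ at a chosen point, and it is nonsingular everywhere. Let $\tilde c(x)=G(\pi(x))c(x)$. At feasible points $\tilde R=RG^{-1}$, and

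$$\tilde\Gamma(\eta)=(G\,\Gamma(\eta)+G'[\eta])\,G^{-1}=0 .$$

For this description (2.11) gives $e_{k+1}\le\kappa_1e_k(e_k+e_{k-1}^2)$ with some $\kappa_1\ge1$. Since $e_0=O(e_{-1})$ and $e_1=O(e_{-1}^2)$, we can choose $\kappa$ so that

$$e_k\le(2\kappa_1)^{-1}(\kappa e_{-1})^{2^k}$$

for $k=0,1$. Induction extends this to all $k$. ■

Condition (a) always holds for one constraint, where the proof gives $G=1/\|\nabla c\|$ up to a constant. It also holds when $n-t=1$, and for two constraints of which one is $\|x\|^2=1$. The new description is built from derivatives of the old one, so we do not claim a saving in work for general $c$.

## 4. When the Secant Order Is Attained

We now turn from the uniform estimate (1.2) to the asymptotic order of individual runs. Call $\Gamma$ *jointly nilpotent* at a point if, for some $s$, every product $\Gamma(\eta_1)\cdots\Gamma(\eta_s)$ is zero. In that case the matrices are simultaneously strictly triangular in some basis, and we may take $s\le t$.

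Let $\tau_s$ be the positive root of

$$\tau^s=2+\sum_{i=0}^{s-2}\tau^i .$$

Thus $\tau_1=2$, $\tau_2=\sqrt3$ and $\tau_3\approx1.672$. At $\tau=\phi$ the right side exceeds the left by $2-\phi$, so $\tau_s>\phi$. Multiplying the equation by $\tau_s$ and using $2\tau_s-1>2$ shows that $\tau_{s+1}<\tau_s$.

**Lemma 4.1.** Let $(f,x_*)$ be admissible, and suppose that all products of $s$ of the matrices $\Gamma(\eta)$ vanish at $x_*$. Then every run starting near $x_*$ has R-order at least $\tau_s$.

**Proof.** Applying the first part of (2.11) $s$ times, and then the second part, gives

$$e_{k+1}\le\kappa\sum_{j=0}^{s-1}\Big(\prod_{i=1}^{j}e_{k-i}\Big)\,e_{k-j}\,(e_{k-j}+e_{k-j-1}^2).$$

Let $\tau=\tau_s$ and $\delta=\min\{1,1/(2s\kappa)\}$. Since $e_i\to0$, there is $\theta<1$ such that $e_i\le\delta\theta^{\tau^i}$ for $s+1$ consecutive indices, ending with some $k$. The $j$th term of the sum is then at most $2\delta^2$ times $\theta$ raised to the power

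$$\tau^{k-j}\Big(2+\sum_{i=0}^{j-1}\tau^i\Big).$$

This exponent is at least $\tau^{k+1}$, because $\tau\le\tau_{j+1}$. So the bound holds for $k+1$, and by induction for all later indices. ■

In the remaining case we will construct a slow run. We need a sequence of tangent directions along which the product of the matrices $\Gamma$ never vanishes, and which a linear map $C$ can generate from the residuals. The lexicographic argument used for this is adapted from the independence theorem of Ufnarovskij [1985].

**Lemma 4.2.** Suppose $\Gamma$ is not jointly nilpotent at 0. Then there are unit vectors $\eta_k\in T_0$ and nonzero subspaces $U_k\subset\mathbb R^t$, both of some period $q$ in $k$, such that $\Gamma(\eta_k)$ maps $U_k$ bijectively onto $U_{k+1}$ and the sum $U_0+\dots+U_{q-1}$ is direct.

**Proof.** Use an ordered orthonormal basis of $T_0$ as an alphabet. Call an infinite word $\eta_0\eta_1\cdots$ *live* for $u\in\mathbb R^t$ if $\Gamma(\eta_k)\cdots\Gamma(\eta_0)u\ne0$ for all $k$. By König's lemma some coordinate vector has a live word. The words live for $u$ form a closed set. Let $\omega(u)$ be the lexicographically largest of them, or $-\infty$ if there are none.

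A word live for $u+u'$ is live for $u$ or for $u'$, so

$$\omega(u+u')\le\max\{\omega(u),\omega(u')\}.$$

Consequently vectors whose values are distinct words are linearly independent, and at most $t$ words occur as values. If $\omega(u)=\eta_0\eta_1\cdots$, then $\omega(\Gamma(\eta_0)u)=\eta_1\eta_2\cdots$. The finite set of words that occur is thus invariant under the shift, and contains a periodic word $\bar\omega=\eta_0\eta_1\cdots$. Let $q$ be its least period, and put

$$\Pi=\Gamma(\eta_{q-1})\cdots\Gamma(\eta_0),\qquad F=\{u:\omega(u)\le\bar\omega\}.$$

The subspace $F$ is invariant under $\Pi$, because a word live for $\Pi u$ becomes live for $u$ when prefixed by one period of $\bar\omega$. Let $U_0=\Pi^tF$ and $U_{k+1}=\Gamma(\eta_k)U_k$. Then $\Pi$ is invertible on $U_0$, and $U_0\neq0$ since $\bar\omega$ occurs as a value.

For nonzero $u\in U_0$ the word $\bar\omega$ is live, so $\omega(u)=\bar\omega$. Hence the value of each nonzero vector of $U_k$ is the $k$th shift of $\bar\omega$. These shifts are distinct for $0\le k<q$, so the sum is direct. ■

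Choose nonzero linear functionals $\ell_k$ on $U_k$, periodic in $k$. Since the sum is direct, there is a linear map $C:\mathbb R^t\to T_0$ with

$$Cu=\ell_k(u)\,\eta_{k+1}\qquad\text{for }u\in U_k. \tag{4.1}$$

Given $u_0\in U_0$, define $u_k\in U_k$ for all integers $k$ by $u_{k+1}=\Gamma(\eta_k)u_k$. On $T_0\times\mathbb R^t$ define

$$J_k(\hat a,\hat b)=\big(C\hat b/\ell_k(u_k),\ \ \Gamma(\eta_k)\hat b+\Gamma(\hat a)u_k\big).$$

These maps will govern the relative deviations from a model run.

**Lemma 4.3.** There are $u_0\in U_0$, an integer $l\ge1$, a constant $\kappa>1$, and linear maps $B_{kj}$ for $k,j\ge0$, with the following properties.

(i) $\kappa^{-k-1}\le|\ell_k(u_k)|\le\kappa^{k+1}$ and $\|u_k\|\le\kappa^{k+1}$ for $k\geq0$.

(ii) $\|B_{kj}\|\le\kappa^{(j+1)^2}$, and $B_{kj}=0$ for $j<k-l$.

(iii) If $\sum_j\kappa^{(j+1)^2}\|g_j\|<\infty$, then $z_k=\sum_jB_{kj}g_j$ satisfies $z_{k+1}=J_kz_k+g_k$.

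**Proof.** The product $J_{k+i-1}\cdots J_k$ is a rational function of $u_k$. Its generic rank $\rho(i,k)$ is periodic in $k$ and satisfies

$$\rho(i+1,k)\le\min\{\rho(i,k),\rho(i,k+1)\}.$$

Hence there is $l$ such that $\rho(i,k)$ has a single value for all $i\ge l$ and all $k$.

Let $X_k$ be the range of $J_{k-1}\cdots J_{k-l}$ and $Y_k$ the null space of $J_{k+l-1}\cdots J_k$. For generic $u_k$, the equality of ranks shows that $X_k$ and $Y_k$ are complementary and that $J_k$ maps $X_k$ bijectively onto $X_{k+1}$. Let $\Lambda_k$ be the projection onto $X_k$ along $Y_k$, and let $J_k^-=(J_k|_{X_k})^{-1}\Lambda_{k+1}$.

For $jq\le k<(j+1)q$, the quantities $1/\ell_k(u_k)$, $J_k$, $\Lambda_k$ and $J_k^-$ are rational functions of $\Pi^ju_0$, and these functions depend only on $k-jq$. Choose a nonzero polynomial $\chi$ on $U_0$ that is a common denominator for them, and such that the rank conditions above hold when $\chi(\Pi^ju_0)\ne0$.

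Let $d\geq1$ bound the degree of $\chi$, and let $m_j$ be the maximum of $|\chi\circ\Pi^j|$ on the unit ball of $U_0$. Composition with $\Pi$ is an invertible operator on polynomials of degree at most $d$, so $m_j\ge\kappa^{-j-1}$.

We use the inequality of Brudnyi and Ganzburg [1973]: the subset of the unit ball where a nonzero polynomial of degree at most $d$ has modulus at most $\delta$ times its maximum has measure $O(\delta^{1/d})$, with a constant depending only on $d$ and the dimension. Take $\delta=2^{-j}$ and apply the Borel-Cantelli lemma. For almost every $u_0$ in the ball, $|\chi(\Pi^ju_0)|$ is positive for all $j$ and at least $2^{-j}m_j$ for large $j$. For such a $u_0$, the four quantities above and $u_k$ grow at most exponentially in $k$. This proves (i).

Finally set

$$B_{kj}=\begin{cases}J_{k-1}\cdots J_{j+1}(I-\Lambda_{j+1}),&j<k,\\ -J_k^-\cdots J_j^-,&j\ge k.\end{cases}$$

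Since $J_{j+l}\cdots J_{j+1}$ annihilates $Y_{j+1}$, (ii) holds after increasing $\kappa$. Also $B_{k+1,j}-J_kB_{kj}$ is the identity if $j=k$ and zero otherwise, which gives (iii). ■

**Theorem 4.4.** Suppose Assumption 1 holds and $x_*\in\mathcal M$. If $\Gamma$ is jointly nilpotent at $x_*$, then for every admissible $(f,x_*)$ all runs starting near $x_*$ have R-order at least $\tau_t>\phi$. Otherwise there are an admissible pair $(f,x_*)$, with $f$ a strictly convex quadratic, and starting points arbitrarily close to $x_*$ for which $\{x_k\}$ and $\{y_k\}$ have R-order exactly $\phi$.

**Proof.** The first statement is Lemma 4.1. For the second, take $x_*=0$ and $f=f_C$, with $C$ as in (4.1). In the local coordinates $a=Px$, $b=c(x)$, equations (2.6), (2.9) and (2.10) show that the iteration is

$$a_+=Cb+O(\|a\|^2+\|b\|^2),\qquad b_+=\Gamma(a)b+O(\|a\|^3+\|b\|^2). \tag{4.2}$$

Take $u_0$ from Lemma 4.3, and define scalars by

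$$\alpha_0=\epsilon,\qquad\gamma_0=\epsilon^\phi,\qquad\alpha_{k+1}=\ell_k(u_k)\gamma_k,\qquad\gamma_{k+1}=\alpha_k\gamma_k .$$

The points $(\alpha_k\eta_k,\gamma_ku_k)$ satisfy (4.2) without its error terms. The pair $(\log|\alpha_k|,\log|\gamma_k|)$ obeys the Fibonacci recurrence with a forcing term $O(k+1)$. Hence, uniformly in $k$ and $\epsilon$,

$$\log|\alpha_k|=\phi^k(\log\epsilon+O(1)),\qquad\log|\gamma_k|=\phi^{k+1}(\log\epsilon+O(1)). \tag{4.3}$$

We seek a true run of the form $a_k=\alpha_k(\eta_k+\hat a_k)$, $b_k=\gamma_k(u_k+\hat b_k)$. In terms of $z_k=(\hat a_k,\hat b_k)$ the iteration reads

$$z_{k+1}=J_kz_k+g_k(z_k).$$

The continuous function $g_k$ consists of $(0,\Gamma(\hat a)\hat b)$ and the two error terms of (4.2), divided by $\alpha_{k+1}$ and $\gamma_{k+1}$ respectively. By (4.3), for $\|z\|\le1$ these quotients are at most $(\kappa\epsilon^{2-\phi})^{\phi^k}$. Since $2-\phi>1/3$, for small $\epsilon$ we have

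$$\|g_k(z)\|\le\kappa\|z\|^2+\epsilon^{\phi^k/3}.$$

Put $r=(3/2)^{1/l}$, so that $1<r<\phi$. Let $\mathcal Z$ be the set of sequences with $\|z_k\|\le\epsilon^{r^k/6}$ for all $k$. It is convex, and compact in the supremum norm. On $\mathcal Z$ we have $\|g_j(z_j)\|\le(\kappa+1)\epsilon^{r^j/3}$. Also $r^j/3\ge r^k/6+r^j/12$ for $j\ge k-l$. Therefore

$$\Big\|\sum_jB_{kj}g_j(z_j)\Big\|\le\epsilon^{r^k/6}\,(\kappa+1)\sum_j\kappa^{(j+1)^2}\epsilon^{r^j/12}\le\epsilon^{r^k/6}$$

when $\epsilon$ is small. The series converge uniformly and define a continuous map of $\mathcal Z$ into itself. By Schauder's theorem it has a fixed point, which by Lemma 4.3(iii) is a run of the algorithm.

For this run (4.3) gives $\log\|x_k\|=\phi^k(\log\epsilon+O(1))$, so $\{x_k\}$ has R-order exactly $\phi$. The same is true of $\{y_k\}$, since $x_{k+1}=O(e_k)$ and $e_k=O(\|x_k\|)$. ■

We can now show that enough curvature makes the order $\phi$ unavoidable.

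**Theorem 4.5.** Suppose Assumption 1 holds, $t\ge2$, and at some $\bar p\in\mathcal M$ either

(i) $[H(\mu),H(\nu)]\ne0$ whenever $\mu$ and $\nu$ are linearly independent, or

(ii) some $[H(\mu),H(\nu)]$ has rank greater than $t(t-1)$.

Then $\bar p$ has a neighborhood $\mathcal U$ in $\mathcal M$ with the following property. For every description of $\mathcal U$, the second alternative of Theorem 4.4 holds for all $x_*$ in an open dense subset of $\mathcal U$.

**Proof.** Both conditions are open and independent of the description. Choose $\mathcal U$ on which the assumed one holds, and fix a description. Joint nilpotency means that all products of length $t$ vanish, which is a closed condition. So it suffices to obtain a contradiction if it holds on a nonempty open subset of $\mathcal U$.

Shrinking that subset, we may assume that $K$ and $T^0=\{\eta:\Gamma(\eta)=0\}$ have constant dimensions. If $\Gamma$ vanished there, so would $\Omega$, contrary to either condition. So $\Gamma\ne0$.

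Suppose (i) holds. A nonzero product of matrices $\Gamma$ of greatest length has its range in $K\cap V$, so we can choose $0\ne w\in K\cap V$. By nilpotency $V\ne\mathbb R^t$, so we can choose $\mu\ne0$ orthogonal to $V$. By (2.4), $\mu^T\Omega(\eta,\zeta)w=0$ for all $\eta$ and $\zeta$. By (2.1), $H(\mu)$ then commutes with $H(Nw)$. But $w^T\mu=0$ and $w^TNw>0$, so $\mu$ and $Nw$ are independent. This contradicts (i).

Suppose (ii) holds. The matrices $\Gamma(\eta)$ are simultaneously strictly triangular, so $T^0$ has codimension at most $t(t-1)/2$ in the tangent space. Extend $\zeta\in T^0$ to a smooth field $\zeta(p)\in T_p^0$, and differentiate $\Gamma_p(P(p)\zeta(p))=0$. This shows that $\Gamma'(\eta;\zeta)$ has the form $\Gamma(\xi)$. By (2.3), so does $\Omega(\eta,\zeta)$ when $\eta,\zeta\in T^0$. It is then nilpotent, and hence zero.

Every commutator, regarded as a bilinear form, thus vanishes on $T^0\times T^0$. Its rank is therefore at most $t(t-1)$, which contradicts (ii). ■

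For two constraints, (i) says only that $H_1H_2\ne H_2H_1$, and we obtain a complete answer.

**Corollary 4.6.** Suppose Assumption 1 holds, $t=2$, and $\mathcal M$ is simply connected. If $H_1$ and $H_2$ commute at every feasible point, some description gives local R-order at least 2 for every admissible pair. Otherwise the worst local R-order, over admissible pairs and starting points, is exactly $\phi$ for every description.

**Proof.** Combine Theorems 3.5 and 4.5 with Byrd's lower bound $\phi$. ■

As an example, consider $X^TX=I$ for a $d\times r$ matrix $X$ with $d>r\ge2$, so that $t=r(r+1)/2$. For symmetric $\Lambda$, the function $\frac12\operatorname{tr}\Lambda(X^TX-I)$ has Hessian $\eta\mapsto\eta\Lambda$. This map preserves the space of tangent vectors with $X^T\eta=0$. A commutator of symmetric $r\times r$ matrices can have rank $2\lfloor r/2\rfloor$, so some $[H(\mu),H(\nu)]$ has rank at least $2\lfloor r/2\rfloor(d-r)$.

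Thus no description of these constraints gives (1.2) for all objectives. If the rank just found exceeds $t(t-1)$, for instance if $r=2$ and $d\ge6$, every description has worst-case order exactly $\phi$.

## 5. Related Phenomena with Redundant Variables

Another way to reformulate (1.1) is to introduce variables that do not appear in the objective and are determined by new constraints. Albersmeyer and Diehl [2010] studied the effect of such liftings on Newton's method. For Algorithm 1 they can overcome the obstruction of Theorem 4.5. We use the theorem of Nash [1956] that every $C^\infty$ Riemannian manifold has a $C^\infty$ isometric embedding in some Euclidean space.

Near any feasible point we may order the variables as $x=(u,z)$, so that $\mathcal M$ is a graph $z=g_0(u)$. On a small ball, $\gamma I-g_0'^{\,T}g_0'$ is positive definite for a large constant $\gamma$. By Nash's theorem it equals $g_1'^{\,T}g_1'$ for some smooth map $g_1$. Then $g=(g_0,g_1)$ satisfies $g'^{\,T}g'=\gamma I$. Consider the problem

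$$\text{minimize }f(u,z)\qquad\text{subject to}\quad(z,\hat z)-g(u)=0. \tag{5.1}$$

Its constraints do not depend on $f$, and admissible pairs for (1.1) in this neighborhood give admissible pairs for (5.1).

**Theorem 5.1.** For every admissible pair, Algorithm 1 applied to (5.1) converges locally with R-order at least $\tau\approx1.839$, the real root of $\tau^3=\tau^2+\tau+1$.

**Proof.** Let $x$ and $c$ now refer to (5.1), and put $\varepsilon_k=\|x_k-x_*\|$. Let $d_k$ and $v_k$ be the $u$-components of the horizontal and vertical steps. Both are $O(\varepsilon_k)$. Direct calculation gives

$$v_k=(1+\gamma)^{-1}g'(u_k)^Tw_k,\qquad w_k=c(x_k)-\tfrac12g''(u_k)[d_k,d_k]+O(\varepsilon_k^3),$$

$$c(x_{k+1})=\int_0^1\left[g'(u_k)-g'(u_k+d_k+sv_k)\right]v_k\,ds .$$

The trilinear form $g'[\xi]^Tg''[\eta,\zeta]$ is symmetric in $\eta,\zeta$. It is skew in $\xi,\eta$ because $g'^{\,T}g'$ is constant. It is therefore zero, and consequently $g'(u)^Tg'(\tilde u)=\gamma I+O(\|u-\tilde u\|^2)$. Thus

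$$c(x_{k+1})=O(\varepsilon_k\|v_k\|),\qquad g'(u_{k+1})^Tc(x_{k+1})=O(\varepsilon_k^2\|v_k\|).$$

Using the formula for $v_{k+1}$ and (2.9), we obtain

$$\|v_{k+1}\|\le\kappa(\varepsilon_k^2\|v_k\|+\varepsilon_{k+1}^3),\qquad\varepsilon_{k+2}\le\kappa(\varepsilon_k\|v_k\|+\varepsilon_{k+1}^2).$$

Let $\delta=\min\{1,1/(2\kappa)\}$. Since the run converges, there are $k$ and $\theta<1$ with

$$\varepsilon_k\le\delta\theta^{\tau^k},\qquad\varepsilon_{k+1}\le\delta\theta^{\tau^{k+1}},\qquad\|v_k\|\le\delta\theta^{(\tau^2-1)\tau^k}.$$

Because $\tau^2+1=\tau(\tau^2-1)$ and $\tau<2$, these three bounds pass from $k$ to $k+1$. ■

For example, take $g_0(u)=(u_1^2-u_2^2,\ 2u_1u_2)$. Every nonzero combination of these two forms is nonsingular, so no basis diagonalizes both. The reduced constraint Hessians therefore fail to commute, both before and after the lifting. In the original four variables every description has worst-case order $\phi$. After the lifting the order is at least 1.839, although by Theorem 3.5 the estimate (1.2) still fails for some objective.

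This shows that, with more constraints, failure to commute does not by itself force the order $\phi$, so some further hypothesis is needed in Theorem 4.5. When $t\ge3$ and neither of its conditions holds, we do not know whether a noncommuting case can have R-order 2 for every objective without the uniform estimate (1.2).
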